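# Conditional hardness of asymptotically optimal control for nonstationary restless bandits with random budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon restless bandits in which the nominal activation budget of each period is multiplied by a random factor. The factors are independent and identically distributed (i.i.d.) with a fixed, finitely supported, rational law. The population and the budgets are scaled by $\theta$, and the horizon and the number of states may grow like a small power of $\theta$. If the factor is constant, a control built from a linear program is asymptotically optimal and runs in polynomial time. We prove that, under the randomized exponential time hypothesis (rETH), no other law admits such a control, however small its fluctuations. If the factor can be zero, no polynomial-time control secures any positive fraction of the optimal reward unless PSPACE = BPP. Both results use time-dependent nominal budgets. If the nominal budget is a constant fraction $\alpha$ of the population and the factor takes the values 0 and 1, the best fraction under rETH is exactly $\alpha$.

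*Keywords:* Restless bandit; random budget; asymptotic optimality; finite horizon; computational complexity

*2020 Mathematics Subject Classification:* Primary 90C40; Secondary 68Q17; 90C15

## 1. Introduction

We determine, under standard complexity hypotheses, which i.i.d. perturbations of the activation budget leave the restless multi-armed bandit problem (RMABP) asymptotically tractable. In an RMABP, many bandits evolve as controlled Markov chains, and only a limited number can be activated in each period. Exact solution is intractable (Papadimitriou and Tsitsiklis (1999)). The usual response, going back to Whittle (1988) and Weber and Weiss (1990), is to scale the population and the budget by a large factor $\theta$. The randomness of individual bandits then averages out, and a linear programming (LP) relaxation becomes accurate.

Zayas-Cabán *et al.* (2019) carried this out for finite horizons with no structural assumptions. Their randomized assignment control (RAC) allows time-dependent budgets and a horizon that grows polynomially in $\theta$. They proposed random budgets as a next step, since the number of available servers is uncertain in emergency response and humanitarian logistics.

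A random budget affects all bandits at once, so it does not average out. The relaxation acquires variables for every history of budgets, and its size becomes exponential in the horizon. One might still hope for a tractable control when the perturbations are small and independent. We show that none exists in the worst case.

Throughout, the budget in period $t$ is $\theta b_t\xi_t$, where the nominal budgets $b_t$ are known and the factors $\xi_t$ are i.i.d. with a finitely supported rational law. A control must run in polynomial time and must perform well uniformly over instances whose size is at most some small power of $\theta$. Our contributions are as follows.

1. For every nonconstant law with positive support, no such control is asymptotically optimal, assuming the randomized exponential time hypothesis (Theorem 1). This covers, for example, a budget that is cut by one percent with probability $1/100$.

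2. If the budget vanishes with positive probability, which we call an *outage*, no such control secures any positive fraction of the optimal reward unless PSPACE = BPP (Theorem 2).

3. The first two results use time-dependent nominal budgets. Suppose instead that the nominal budget is a constant fraction $\alpha$ of the population, and that outages are the only randomness in it. Under the hypothesis of item 1, the best possible guarantee is then obtained by serving a fixed fraction $\alpha$ of the bandits and abandoning the rest (Theorem 3).

The relaxation remains asymptotically tight in all three settings (Proposition 1), so the obstacle is purely computational. The hard instances have two actions, identical bandits, a single initial state, and rewards only in the last period.

Section 2 discusses earlier work. Section 3 describes the model, and Section 4 establishes what simple controls achieve. Sections 5 and 6 treat budgets without and with outages, respectively. Section 7 concludes, and the appendices contain the longer proofs.

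## 2. Related literature

Asymptotic optimality with deterministic budgets is well understood. For finite horizons, see Hu and Frazier (2017), Zayas-Cabán *et al.* (2019), and Brown and Smith (2020). For average rewards, see Hong *et al.* (2024) and its references.

The closest positive result is that of Brown and Zhang (2022). They allow an exogenous Markov signal and obtain asymptotically optimal policies from a dynamic fluid relaxation. Our Proposition 1 is a result of the same kind, and we do not claim its idea as new. Their work does not give a running time polynomial in the horizon.

The hardness result of Papadimitriou and Tsitsiklis (1999) concerns a finite system, and that difficulty disappears under scaling. Our lower bounds concern the scaled limit itself, which is a multistage stochastic linear program. Dyer and Stougie (2006) proved PSPACE-hardness for multistage programs whose probabilities depend on the decisions. Hanasusanto *et al.* (2016) proved #P-hardness for two-stage programs at very high accuracy. In our setting the noise is exogenous and i.i.d., it enters only one capacity constraint per period, and the required accuracy is constant. A reduction must therefore withstand a controller that abandons a constant fraction of the bandits to free capacity for the others.

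Our tools come from interactive proofs. We use the sum-check protocol of Lund *et al.* (1992), and Shen's (1992) version of Shamir's (1992) protocol for PSPACE. The use of small fields to obtain a verifier with logarithmic memory follows Goldwasser *et al.* (2015). Evaluating a low-degree extension in one pass is as in Cormode *et al.* (2011), and sum-check for counting cliques appears in Goldreich and Rothblum (2018). Our comparisons between groups of bandits resemble the consistency tests for no-signalling provers in Ito *et al.* (2009). The new part is the enforcement of such protocols through a single noisy budget constraint.

## 3. Random budget model

There are periods $t=1,\dots,T$, states $j=1,\dots,J$, and actions $a=0,\dots,A$. A bandit is *passive* under action 0 and *active* otherwise. A bandit in state $i$ that receives action $a$ in period $t$ earns a reward $R_i^a(t)\ge0$. It then moves to state $j$ with probability $p^a_{ij}(t)$, using randomness that is independent of everything else.

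An instance $\mathcal I$ consists of these rational data, nonnegative integers $n_j$ with positive sum $n_{\rm tot}$, and positive integers $b_t$. Its size $|\mathcal I|$ is the length of its description, with all tables listed and with $n_j$ and $b_t$ in unary. We write $\beta_t=b_t/n_{\rm tot}$.

The factors $\xi=(\xi_1,\dots,\xi_T)$ are i.i.d. Their law is fixed, has finitely many rational values in $[0,1]$ with rational probabilities, and is not concentrated at 0. Its smallest positive value is $\ell$.

At integer scale $\theta$ there are $N=\theta n_{\rm tot}$ bandits, of which $\theta n_j$ start in state $j$. In period $t$ the controller observes $\xi_t$ and all states, and activates at most $\theta b_t\xi_t$ bandits. Let $V^\pi_\theta$ be the expected total reward of a nonanticipating control $\pi$, and let $V^S_\theta$ be the optimal value.

The LP relaxation has nonnegative variables $x_j^a(t)$ that are functions of $\xi_1,\dots,\xi_t$:

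$$V^D=\max_x\ \mathbb E\sum_{t,j,a}R_j^a(t)\,x_j^a(t)\tag{1a}$$

such that, almost surely,

$$\sum_a x_j^a(1)=\frac{n_j}{n_{\rm tot}},\qquad \sum_a x_j^a(t+1)=\sum_{i,a}x_i^a(t)\,p^a_{ij}(t),\qquad \sum_{j}\sum_{a\ge1}x_j^a(t)\le\beta_t\xi_t.\tag{1b}$$

Equivalently, consider one bandit whose initial state has law $n_j/n_{\rm tot}$. A *relaxed policy* is a nonanticipating, possibly randomized policy for this bandit such that

$$\mathbb P(\text{active in period }t\mid\xi)\le\beta_t\xi_t\quad\text{for all }t.\tag{2}$$

The conditional state-action probabilities of a relaxed policy satisfy (1b). Conversely, choosing actions with probabilities proportional to $x_j^a(t)$ turns a solution of (1b) into a relaxed policy. Hence $V^D$ is the largest expected reward of a relaxed policy.

**Lemma 1.** *For every $\theta$, we have $V^S_\theta\le NV^D$.*

*Proof.* Given a control, let $x_j^a(t)$ be the expected fraction of bandits in state $j$ that receive action $a$ in period $t$, conditional on $\xi_1,\dots,\xi_t$. Since $\xi_{t+1}$ is independent of the past, these variables satisfy (1b). Their objective value is the control's expected reward divided by $N$. □

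**Definition 1.** A fraction $\rho$ is *attainable with exponent* $c\in\mathbb N$ if some randomized algorithm $\pi$, given $\mathcal I$, $\theta$, and the history, chooses feasible actions in time $O((|\mathcal I|+\theta)^c)$ per period and satisfies

$$\liminf_{\theta\to\infty}\ \inf_{\mathcal I:\,|\mathcal I|^c\le\theta}\ \frac{V^\pi_\theta}{V^S_\theta}\ge\rho,$$

where $0/0=1$. It is *attainable* if it is attainable with some exponent. The same terms apply to a subclass of instances.

Efficient asymptotic optimality thus means that the fraction 1 is attainable. The number of states must be allowed to grow for the question to be interesting. For fixed $J$ and $A$, dynamic programming on the state counts already takes time polynomial in $T$ and $N$.

## 4. Randomized assignment control

We adapt the control of Zayas-Cabán *et al.* (2019), using a multiplicative buffer. Let $\theta\ge2$ and

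$$\eta=\sqrt{\frac{10\ln(T\theta)}{\ell\theta}},$$

and suppose that $\eta<1$.

**Algorithm 1.** (*RAC.*)

1. Solve (1) to obtain an optimal relaxed policy.
2. Admit each bandit independently with probability $1-\eta$. The others stay passive.
3. Let the admitted bandits follow independent copies of the relaxed policy. If their requests ever exceed the budget, make all bandits passive from then on.

**Proposition 1.** *We have $V^{\rm RAC}_\theta\ge(1-2\eta)NV^D$.*

*Proof.* Condition on $\xi$ and run the copies while ignoring the budget. The bandits are then independent, and their expected total reward, averaged over $\xi$, is at least $(1-\eta)NV^D$. No requests occur in an outage.

Fix a bandit and a period with budget $\bar b=\theta b_t\xi_t\ge\ell\theta$. The number of requests from the other bandits is a sum of independent indicators with mean at most $(1-\eta)\bar b$. Since $\eta\bar b\ge2$, Bernstein's inequality shows that it exceeds $\bar b-1$ with probability at most $\exp(-\eta^2\bar b/10)\le1/(T\theta)$.

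Thus, on an event of probability at least $1-1/\theta$ that is independent of the fixed bandit, the budget is never exceeded. Rewards are nonnegative and $1/\theta\le\eta$, so the result follows. □

**Proposition 2.** (a) *If $\mathbb P(\xi_t=0)=0$, the fraction $\ell/\mathbb E\xi_t$ is attainable. In particular, 1 is attainable if $\xi_t$ is constant.*

(b) *If $\xi_t\in\{0,1\}$, the fraction $\alpha\in(0,1)$ is attainable on the instances with $\beta_t=\alpha$ for all $t$.*

*Proof.* (a) Apply RAC to the problem in which every factor equals $\ell$. Its LP has polynomial size, and its actions are feasible in the original problem. To bound its LP value from below, stay passive with probability $1-\ell/\mathbb E\xi_t$, and otherwise follow an optimal relaxed policy of the original problem on a simulated copy of $\xi$. This has activation probabilities at most $\ell\beta_t$ and reward at least $(\ell/\mathbb E\xi_t)V^D$. Now use Proposition 1 and Lemma 1.

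(b) Compute by dynamic programming the best single-bandit policy whose only restriction is to be passive in outages. Apply it to a uniformly random set of $\alpha N$ bandits. No control earns more from any bandit, in expectation, than this policy does. □

The next lemma reduces our lower bounds to statements about $V^D$.

**Lemma 2.** *Suppose that $\rho$ is attainable with exponent $c$ on a class of instances, and let $s<\rho$. Consider instances in the class whose sizes tend to infinity, in which each bandit's total reward lies in $[0,1]$, and for which either $V^D\ge1-o(1)$ or $V^D\le s$. The two cases can be distinguished with bounded error in time $O(|\mathcal I|^{c'})$, where $c'$ depends only on $c$.*

*Proof.* Simulate the control with $\theta=|\mathcal I|^c$. By Lemma 1 and Proposition 1, its expected reward per bandit lies between $(\rho-o(1))V^D$ and $V^D$. The average of a constant number of runs separates the two cases. □

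## 5. Budgets without outages

In this section $\xi_t$ is positive and nonconstant. Let $\ell<\ell'$ be its two smallest values. A period is *low* if $\xi_t=\ell$ and *high* otherwise, and $\lambda\in(0,1)$ is the probability of a low period.

The randomized exponential time hypothesis (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$. By the sparsification lemma of Impagliazzo *et al.* (2001), $n$ may equivalently denote the number of clauses. We use the following consequence (cf. Chen *et al.* (2006)).

> **(C)** There is no constant $c$ such that, for every $k$, the existence of a $k$-clique in an $n$-vertex graph can be decided with bounded error in time $O(n^c)$.

To derive (C), split the clauses of a formula into $k$ equal groups. Create a vertex for each satisfying assignment of each group, and join compatible assignments from different groups.

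### 5.1. Bandits as machines

We describe a bandit as a machine whose state is the content of its memory. It knows the period because transitions may depend on $t$. Random transitions give it *private coins*, which the controller sees only after they are tossed.

The controller sends the machine one bit by choosing its action in a period with $\beta_t=1/\ell$, when the budget does not bind. Longer messages are sent bit by bit, and every bit string is decoded as some valid message.

The machine has a flag called *failed*. Once set, the flag stays set, although the machine keeps running. In a final period, a bandit earns 1 if it has not failed. There are no other rewards.

We use the following subroutine, in which $\mathbb K$ is a finite field and $H\subseteq\mathbb K$.

**Algorithm 2.** (*Sum-check with $m$ variables, degree $d$, and claim $v\in\mathbb K$.*)

1. For $i=1,\dots,m$:
   - (a) receive a univariate polynomial $g$ of degree at most $d$;
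   - (b) fail unless $\sum_{x\in H}g(x)=v$;
   - (c) draw $z_i\in\mathbb K$ uniformly with private coins, and set $v=g(z_i)$.
2. Output the point $z=(z_1,\dots,z_m)$ and the value $y=v$.

**Lemma 3.** (Lund *et al.* (1992).) *Let $G$ be a polynomial in $m$ variables, of degree at most $d$ in each. If the initial claim equals $\sum_{x\in H^m}G(x)$, suitable messages avoid failure and give $y=G(z)$. Otherwise, however the messages are chosen, the probability of avoiding failure with $y=G(z)$ is at most $md/|\mathbb K|$.*

The machine does not need to know $G$. Since private coins are independent of $\xi$, the lemma also applies conditionally on $\xi$ when $G$ depends on $\xi$.

### 5.2. The construction

Fix $k\ge2$ and a graph with $n$ vertices, where $n$ is large. Let $h=\lceil(\log_2n)^{1/2}\rceil$ and $m=\lceil\log n/\log h\rceil$, and let $q$ be a prime in $[h^4,2h^4]$. Put

$$\mathbb K=\mathbb F_q,\qquad H=\{0,\dots,h-1\},\qquad Z=\mathbb K^m,\qquad L=|Z|=n^{4+o(1)}.$$

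After adding isolated vertices, identify the vertex set with $H^m$. Let $\hat E$ be the polynomial on $Z^2$, of degree less than $h$ in each variable, that extends the adjacency matrix. For $r_1,\dots,r_k\in Z$, define

$$F_k(r_1,\dots,r_k)=\prod_{i<j}\hat E(r_i,r_j),\qquad F_{j-1}(r_1,\dots,r_{j-1})=\sum_{z\in H^m}F_j(r_1,\dots,r_{j-1},z).\tag{3}$$

Each $F_j$ has degree at most $kh$ in each variable, and $F_0$ is the number of ordered $k$-cliques modulo $q$.

The bandits will verify that $F_0=0$ by turning a claim about $F_{j-1}$ into a claim about $F_j$ at a common random point $r_j$. No bandit can store all $k$ points, or the whole polynomial $F_j(r_1,\dots,r_{j-1},\cdot)$. Instead, the controller declares the values of this polynomial one at a time, and a rare run of low budgets selects one of them. Meanwhile, randomly chosen bandits keep other declared values for an audit.

Let

$$u=\frac{1-\ell/\ell'}{3^k+\binom k2},$$

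and let $w$ be the least integer with $\lambda^w\le L^{-1-1/k}$. Fix a rational $\nu\in(0,1)$, independent of $n$, so small that

$$\frac{3\nu\ln(\mathrm e/(\nu\lambda))}{\ln(1/\lambda)}\le\frac1{2k(k+1)}.\tag{4}$$

All bandits start in the same state. The horizon consists of $L\lceil\ln L\rceil$ identical *epochs*, followed by the reward period. Only the failure flag is carried from one epoch to the next. An epoch proceeds as follows.

**Roles.** Using private coins, a bandit becomes

- a *blocker* with probability $\ell/\ell'$;
- a *runner*, holding the claim $v=0$, with probability $3^ku$;
- a *recorder* for the pair $i<j$ with probability $u$, for each pair in $\{1,\dots,k\}$.

Every bandit other than a blocker is called a *reader* for the whole epoch, even if its role later changes.

**Phases.** There are $k$ phases. Each contains $L$ *slots*, one for each $z\in Z$ in a fixed order. Each slot ends with a *window* of $w$ periods with $\beta_t=1/\ell'$. A high period of a window has room for everyone, and a low period has room for exactly the blockers.

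A blocker fails if it is passive in any period of any window. A reader *marks* a slot if it is active in fewer than $\nu w$ periods of its window. Its *choice* in a phase is its first marked slot, or the last slot if it marks none. A recorder for $i<j$ stores its choices in phases $i$ and $j$. Every reader is subject to the following rule.

> **(M)** A reader fails if, within one epoch, it marks a slot in every phase and two slots in some phase.

**Runners.** In phase $j$ a runner does the following.

1. Before the first slot, it becomes a *checker* of phase $j$ with probability $1/3$. A checker runs Algorithm 2 on its claim, with $m$ variables and degree $kh$, and stores the output $(z,y)$.
2. At the start of the $i$th slot $z$, a remaining runner receives a *declared value* $y\in\mathbb K$. With probability $1/(2L-i+1)$ it then becomes a *witness* of phase $j$ and stores $(z,y)$. The window comes after this coin toss.
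3. A bandit that is still a runner at the end of the phase takes as its new claim the value declared to it at its chosen slot.

For each $z$, the probability of being a checker of phase $j$ with point $z$ is $3^{k-j}u/L$. The same holds for witnesses. The probability of still being a runner after phase $k$ is $u$. Such a runner finally receives values $e_{ij}\in\mathbb K$ for $i<j$, and fails unless their product equals its claim.

**Tests.** A *test of capacity* $\gamma$ consists of $n$ periods with $\beta_t=\gamma/\ell$. It *calls* certain bandits, and a called bandit fails unless it is active in all $n$ periods. The epoch ends with the following tests.

- For each phase $j$, $z\in Z$, and $y\in\mathbb K$, an *audit* of capacity $3^{k-j}u/L$. Among the bandits of phase $j$ that store the point $z$, it calls the witnesses whose value equals $y$ and the checkers whose value differs from $y$.
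- For each $i<j$ and $e\in\mathbb K$, a *final test* of capacity $u$. It calls the recorders for $i<j$ whose stored points have $\hat E$-value $e$, and the remaining runners with $e_{ij}\ne e$.

A bandit stores at most two points of $Z$ and $o(\log n)$ further bits. Hence $J\le n^{8+o(1)}$ and $T\le n^{9+o(1)}$. We take $n_{\rm tot}=O(L)$ to be a common denominator of the $\beta_t$. For large $n$, the instance can therefore be written down in time $n^{c_0}$, where $c_0$ does not depend on $k$.

The next two lemmas are proved in Appendix A.

**Lemma 4.** *If $F_0=0$, then $V^D\ge1-o(1)$ as $n\to\infty$.*

**Lemma 5.** *There is an $\varepsilon_k>0$, depending only on $k$ and the law of $\xi_t$, such that $V^D\le1-\varepsilon_k$ whenever $F_0\ne0$ and $n$ is large.*

**Theorem 1.** *Assume rETH, or only* (C)*. Let $\xi_t$ be positive and nonconstant. For every $c$ there is an $\varepsilon>0$ such that $1-\varepsilon$ is not attainable with exponent $c$. In particular, the fraction 1 is not attainable.*

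*Proof.* Suppose that every fraction below 1 is attainable with exponent $c$. Fix $k$. Given a graph, choose $q$ uniformly among the $\Omega(h^4/\log h)$ primes in $[h^4,2h^4]$.

If there is no $k$-clique, then $F_0=0$. Otherwise, the number of ordered $k$-cliques has at most $k\log_2n\le kh^2$ prime divisors, so $F_0\ne0$ with probability $1-o(1)$.

By Lemmas 4 and 5, Lemma 2 applies with $\rho=1-\varepsilon_k/2$ and $s=1-\varepsilon_k$. It decides whether a $k$-clique exists in time $O(n^{c''})$, with $c''$ independent of $k$. This contradicts (C). □

**Remarks 1.** (*Theorem 1.*) (a) Adding the period to the state makes the transition matrix time independent and multiplies $J$ by $T$. The same applies in Section 6.

(b) The instances also fit the cost formulation of Zayas-Cabán *et al.* (2019). Make the failed states undesirable, with unit penalty and no allowance, and charge each bandit $1/T$ per period. The optimal cost then lies in $[N,2N]$, so a vanishing relative cost gap would again distinguish the two cases.

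(c) Some nominal budgets are a polynomially small fraction of the population. Every realized budget is nevertheless at least $\ell\theta$, and the same instances with a constant factor are covered by Proposition 2(a).

## 6. Budgets with outages

Now suppose that $\mathbb P(\xi_t=0)>0$. A period is *available* if $\xi_t>0$, and in this section $\lambda\in(0,1)$ denotes the probability of an available period.

No bandit can be active in an outage, however many others are abandoned. If a bandit must also be active in nearly all available periods, its own actions give it an almost exact record of the outages. The bandits can then share long random strings.

The following lemma, proved in Appendix B, provides a protocol that uses such a string. It covers two kinds of assertion $\Psi$:

- **Case (a):** $\Psi$ is a quantified Boolean formula of length $n$.
- **Case (b):** $\Psi$ asserts that a given 3-CNF formula with $n$ clauses is unsatisfiable.

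**Lemma 6.** *One can construct a field $\mathbb K$, a subset $H$, and an integer $m$ with $m|H|/|\mathbb K|=o(1)$, together with a procedure $\mathcal P$ and polynomials $G_x$ on $Z=\mathbb K^{2m}$. The polynomials are indexed by $x\in\{0,1\}^B$, where $B=n^{O(1)}$, and have degree at most $2|H|$ in each variable. The following properties hold.*

1. *The procedure $\mathcal P$ uses $O(\log n)$ bits of memory. It reads $x$ once, interleaved on a fixed schedule with $n^{O(1)}$ message bits. It may fail, and it outputs some $v\in\mathbb K$.*
2. *Say that $\mathcal P$ succeeds if it does not fail and $v=\sum_{z\in H^{2m}}G_x(z)$. If $\Psi$ is true, some nonanticipating messages make $\mathcal P$ succeed for every $x$. If $\Psi$ is false and $x$ is uniform, all nonanticipating messages give success probability $o(1)$, uniformly.*
3. *If $z$ is known in advance, $G_x(z)$ can be computed in one pass over $x$.*
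4. *In case* (a)*, $|Z|=n^{O(1)}$, and both this pass and Algorithm 2 for $G_x$ need $O(\log n)$ bits. In case* (b)*, $|Z|=(\log n)^{O(1)}$, and they need $o(n)$ bits.*

*All memory updates are computable in time $n^{O(1)}$.*

We first construct the instance for case (a). Fix a positive integer $\kappa$.

A message bit now occupies $n$ periods, and it equals 1 if the bandit is active in at least one of them. A bit of $x$ occupies $n$ pairs of *reading periods*. As in von Neumann's procedure, the bandit takes the bit to be 1 if its first pair of unequal actions is (active, passive), and 0 otherwise. All these periods have $\beta_t=1/\ell$.

An epoch has $Y_0=2nB$ reading periods. There are $Y_0^3$ epochs, and hence $Y=Y_0^4$ reading periods in all. Each bandit keeps a counter across epochs and obeys the following rule.

> **(R)** A bandit fails unless it is active in at least $\lambda Y-Y^{2/3}$ of its reading periods.

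In each epoch a bandit does the following.

1. It privately draws a uniform subset $U\subseteq\{1,\dots,\kappa\}$ and, for each $i\in U$, a uniform point $z_i\in Z$.
2. It runs $\mathcal P$, failing if $\mathcal P$ fails. During the same pass it computes $y_i=G_x(z_i)$ for $i\in U$.
3. For each $i\notin U$, it runs Algorithm 2 on the output of $\mathcal P$, with $2m$ variables and degree $2|H|$, and obtains $(z_i,y_i)$.

Write $\mathbf z=(z_1,\dots,z_\kappa)$. The bandit *answers to* a vector $\mathbf s\in\mathbb K^\kappa$ if

$$\{i:y_i=s_i\}=U.$$

The epoch ends with one test for each pair $(\mathbf z,\mathbf s)$. This test calls the bandits that hold $\mathbf z$ and answer to $\mathbf s$. It has $n$ periods with $\beta_t=2^{-\kappa}|Z|^{-\kappa}/\ell$, and a called bandit fails unless it is active in at least $\lambda n-n^{2/3}$ of them.

If $\Psi$ is true, all the values $y_i$ can be made correct, and bandits with different sets $U$ never meet in a test. If $\Psi$ is false, the values with $i\in U$ are correct and the others are almost always wrong. Nearly all bandits that hold $\mathbf z$ are then called by the same test. Appendix B makes this precise.

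**Lemma 7.** *If $\Psi$ is true, then $V^D\ge1-o(1)$. If $\Psi$ is false, then $V^D\le2^{-\kappa}/\ell+o(1)$.*

**Theorem 2.** *Suppose that $\mathbb P(\xi_t=0)>0$. For every $\varepsilon\in(0,1/2)$, it is PSPACE-hard to distinguish $V^D\ge1-\varepsilon$ from $V^D\le\varepsilon$, even when each bandit's total reward is 0 or 1. No positive fraction is attainable unless PSPACE = BPP.*

*Proof.* Choose $\kappa$ with $2^{-\kappa}/\ell<\varepsilon$. By Lemma 6, a bandit needs $O(\kappa\log n)$ bits, and $T$ and $n_{\rm tot}$ are $n^{O(\kappa)}$. The construction therefore takes polynomial time. Deciding quantified Boolean formulas is PSPACE-complete, so Lemma 7 gives the first statement. The second follows from Lemma 2 by taking $\varepsilon$ smaller than the fraction in question. □

Since rETH implies PSPACE ≠ BPP, Proposition 2 and Theorems 1 and 2 classify all the laws in our model.

**Corollary 1.** *Under rETH, the fraction 1 is attainable if and only if $\xi_t$ is constant. Some positive fraction is attainable if and only if $\mathbb P(\xi_t=0)=0$.*

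### 6.1. A constant nominal budget

With outages, hardness persists when the budgets themselves are i.i.d. and proportional to the population.

**Theorem 3.** *Assume rETH. Let $\xi_t$ take exactly the two values 0 and 1, and let $\alpha\in(0,1)$ be rational. On the instances with $\beta_t=\alpha$ for all $t$, the largest attainable fraction is $\alpha$.*

*Proof.* Proposition 2(b) shows that $\alpha$ is attainable. For the converse, use case (b) of Lemma 6, choose $\kappa$ with $2^{-\kappa}\le\alpha$, set every $\beta_t$ to $\alpha$, and make two changes to the construction.

First, at the start of the horizon, each bandit joins one of $\lceil1/\alpha\rceil$ teams uniformly at random. In every epoch the teams perform steps 1–3 one after another, each in its own periods and with its own string $x$. An entire team fits within the budget.

Second, use one test for each *function* $\sigma$ from pairs (team, $\mathbf z$) to $\mathbb K^\kappa$. This test calls each bandit that answers to the value of $\sigma$ at its own team and $\mathbf z$. The horizon is then $\exp((\log n)^{O(1)})$, and the instance can be constructed in time $2^{o(n)}$.

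Statements (B1)–(B3) in the proof of Lemma 7 are established for this variant as well. If $\Psi$ is true, (B1) shows that every test calls a bandit with conditional probability $2^{-\kappa}\le\alpha$. The policy described there is thus feasible, and $V^D\ge1-o(1)$.

If $\Psi$ is false, consider the epoch given by (B2). Let $\sigma(\text{team},\mathbf z)=(G_x(z_i))_{i\le\kappa}$, where $x$ is that team's true string. This function is determined by $\xi$. Except with probability $o(1)$, a bandit that never fails is called by this single test. By (B3), $V^D\le\alpha+o(1)$.

If a fraction above $\alpha$ were attainable, Lemma 2 would decide 3-SAT with $n$ clauses in time $2^{o(n)}$. This contradicts rETH. □

## 7. Closing remarks

With deterministic budgets, scaling makes the general finite-horizon RMABP tractable without structural assumptions. Under rETH, this fails for every nonconstant i.i.d. factor in our model, even though the relaxation stays tight. Polynomial-time guarantees of asymptotic optimality under such budgets must therefore restrict the instances in some way. These are worst-case results, and they do not say that particular applications are hard.

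Three questions remain. First, the loss in Theorem 1 depends on the exponent $c$, so the theorem does not exclude a separate polynomial-time control for each fixed accuracy. Second, we do not know whether Theorem 1 holds when the nominal budget is a constant fraction of the population, because our audits need small budgets. Third, we have not treated continuous laws, for which the behaviour near the bottom of the support is likely to matter.

## Appendix A. Proofs of the results in Section 5

Call a slot *weak* if its window has fewer than $\nu w$ high periods, and *strong* if it has none. Let $p_{\rm w}$ and $p_{\rm s}=\lambda^w$ be the probabilities of these events. For large $n$ we have $w\le3\ln L/\ln(1/\lambda)$. The choice of $w$ and inequality (4) then give

$$\lambda L^{-1/k}<Lp_{\rm s}\le L^{-1/k},\qquad p_{\rm w}\le\sum_{i<\nu w}\binom wi\lambda^{w-i}\le p_{\rm s}\Big(\frac{\mathrm e}{\nu\lambda}\Big)^{\nu w}\le p_{\rm s}L^{1/(2k(k+1))}.\tag{5}$$

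### A.1. Proof of Lemma 4

We describe a relaxed policy. In a window, activate a blocker always, and a reader exactly in the high periods. This satisfies (2). Readers then mark exactly the weak slots, so their choices $r_1,\dots,r_k$ depend only on $\xi$.

In phase $j$, declare $F_j(r_1,\dots,r_{j-1},z)$ at slot $z$. Send checkers the messages of Lemma 3 for this polynomial. At the end, send $e_{ij}=\hat E(r_i,r_j)$. By (3) and $F_0=0$, every claim and every stored value is correct.

An audit with the correct value $y$ calls only the witnesses with point $z$. An audit with any other value calls only the checkers with point $z$. Similarly, a final test calls either one class of recorders or the remaining runners. In each case the probability of being called, given $\xi$, equals the capacity. Activating all called bandits therefore satisfies (2).

Under this policy, failure can occur only through rule (M). By (5), its probability in one epoch is at most

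$$k(Lp_{\rm w})^{k+1}\le kL^{-1-1/(2k)}.$$

The sum over the $L\lceil\ln L\rceil$ epochs is $o(1)$. □

### A.2. Proof of Lemma 5

Fix a relaxed policy. Call an epoch *special* if every phase has a strong slot and every test has a low period. We use the inequality $1-(1-p)^i\ge ip/2$, valid for $ip\le1$.

By (5), a given phase has a strong slot with probability at least $\lambda L^{-1/k}/2$. All tests of an epoch have a low period with probability $1-o(1)$. An epoch is thus special with probability at least $(\lambda/2)^k/(2L)$, and some epoch is special with probability $1-o(1)$.

Fix an epoch, and let $\mathbb P^*$ denote probability conditional on its being the first special one. This is an event about $\xi$, so (2) still holds and the private coins keep their law. Everything below refers to this epoch.

Let $r_j$ be the first strong slot in phase $j$. Let $\mathcal F$ be the event that the bandit has failed by the end of the epoch, and put

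$$\delta=\mathbb P^*(\mathcal F),\qquad\delta'=(1+k/\nu)\delta,\qquad\zeta=mkh/q=o(1).$$

*Step 1: most readers choose $r_1,\dots,r_k$.* Consider a period in the window of $r_j$. Given $\xi$, the bandit is active with probability at most $\ell/\ell'$. It is a blocker with probability exactly $\ell/\ell'$, and outside $\mathcal F$ a blocker is active. Hence it is an active reader with probability at most $\mathbb P(\mathcal F\mid\xi)$.

By Markov's inequality, it is a reader that does not mark $r_j$ with conditional probability at most $\mathbb P(\mathcal F\mid\xi)/\nu$. Outside $\mathcal F$, rule (M) implies that a reader who marks all of $r_1,\dots,r_k$ marks nothing else. Therefore

$$\mathbb P^*(\text{reader that has failed or whose choices are not }r_1,\dots,r_k)\le\delta'.\tag{6}$$

*Step 2: few witnesses are correct.* In phase $j$, call a pair $(z,y)$ *correct* if $y=F_j(r_1,\dots,r_{j-1},z)$. Define

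$$a_j=\mathbb P^*(\text{runner after phase }j\text{ with claim }F_j(r_1,\dots,r_j)),$$

$$W_j=\mathbb P^*(\text{witness of phase }j\text{ with a correct pair}).$$

Since $F_0\ne0$, we have $a_0=0$.

Given $\xi$, consider for each $z$ the audit of phase $j$ with the correct value. It has a low period, and it calls the correct witnesses and the incorrect checkers with point $z$. Applying (2) in that period, summing over $z$, and averaging over $\xi$ gives

$$\mathbb P^*(\text{correct witness},\mathcal F^c)+\mathbb P^*(\text{incorrect checker},\mathcal F^c)\le3^{k-j}u.$$

The right-hand side is the probability of being a checker of phase $j$. The bandit is a checker that starts from a true claim with probability at most $a_{j-1}$. By Lemma 3, it is a checker that starts from a false claim, avoids failure, and ends with a correct pair with probability at most $\zeta$. Failed checkers and failed witnesses together have probability at most $\delta$. Thus

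$$W_j\le a_{j-1}+\zeta+\delta.\tag{7}$$

*Step 3: few runners acquire a true claim.* Let $g_i$ be the $\mathbb P^*$-probability that none of the first $i-1$ slots of phase $j$ is strong, and that the bandit is a runner to which the correct value is declared at slot $i$. Such a runner becomes a witness with probability at least $1/(2L)$. Hence $\sum_ig_i\le2LW_j$.

The declaration precedes the window. Given the whole past, with no strong slot so far in the phase, slot $i$ is strong with $\mathbb P^*$-probability

$$\frac{p_{\rm s}}{1-(1-p_{\rm s})^{L-i+1}}\le\frac2{L-i+1}.$$

Let $\gamma\in(0,1)$. The probability that $r_j$ is the $i$th slot decreases in $i$, so $r_j$ is among the last $\lfloor\gamma L\rfloor$ slots with probability at most $\gamma$. Every other slot has $L-i+1>\gamma L$. Outside the event in (6), a runner's new claim is the value declared at $r_j$. Consequently,

$$a_j\le\delta'+\gamma+\frac2{\gamma L}\sum_ig_i\le\delta'+\gamma+\frac{4W_j}\gamma.$$

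Taking $\gamma=\sqrt{a_{j-1}+\zeta+\delta}$ and using (7), we obtain

$$a_j\le\delta'+5\sqrt{a_{j-1}+\zeta+\delta}.\tag{8}$$

This also holds, trivially, if the square root is at least 1.

*Step 4: the final tests require true claims.* Consider the final test for $i<j$ with $e=\hat E(r_i,r_j)$. By (6), the bandit is a recorder that passes this test with probability at least $u-\delta'$. The test has capacity $u$ and contains a low period. Hence the bandit is an unfailed remaining runner with $e_{ij}\ne\hat E(r_i,r_j)$ with probability at most $\delta'$.

An unfailed remaining runner all of whose values $e_{ij}$ are right holds the claim $F_k(r_1,\dots,r_k)$. Since remaining runners have probability $u$,

$$u\le\delta+k^2\delta'+a_k.\tag{9}$$

By (8), the right-hand side of (9) tends to 0 as $\delta,\zeta\to0$, whereas $u$ is a positive constant. So there is an $\varepsilon_k>0$ with $\delta\ge2\varepsilon_k$ for all large $n$, whatever the graph, the policy, and the epoch. A special epoch exists with probability at least $1/2$. The bandit therefore fails with probability at least $\varepsilon_k$. □

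## Appendix B. Proofs of the results in Section 6

### B.1. Proof of Lemma 6

Let $h=\lceil(\log_2n)^{1/2}\rceil$ in case (a) and $h=\lceil(\log_2n)^3\rceil$ in case (b). Let $\mathbb K$ have characteristic 2 and size in $[h^4,2h^4]$, and let $H\subseteq\mathbb K$ have $h$ elements. Let $\mathbb F$ be an extension of $\mathbb K$ with size in $[n^4,n^4|\mathbb K|]$. A *coin* is an element of $\mathbb F$ whose coordinates in a fixed $\mathbb F_2$-basis are the next bits of $x$.

*The underlying protocol.* By adding innermost existential variables, we may assume that the propositional formula is in CNF with $O(n)$ clauses, at most three literals per clause, and at most three occurrences of each variable. Let $\Phi$ be the product of the arithmetized clauses.

In case (a), we use the protocol of Shen (1992). It expresses the truth value of $\Psi$ as the result of applying $O(n^2)$ operations to $\Phi$. Each operation acts on one variable $X$ and sends $g(X)$ to one of

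$$g(0)g(1),\qquad1-(1-g(0))(1-g(1)),\qquad(1-X)g(0)+Xg(1).$$

All intermediate polynomials have degree at most 3 in each variable.

The verifier starts from the claim 1 and removes the operations one at a time. For each, it receives a polynomial $g$ of degree at most 3 and checks that the operation, at the current value of $X$, reproduces its claim. It then draws a coin $r$ as the new value of $X$ and adopts the claim $g(r)$. At the end it evaluates $\Phi$ clause by clause and compares the result with its claim. A true formula can always be made to pass, and a false one passes with probability $O(n^2/|\mathbb F|)$.

In case (b), first draw a coin for every variable. Start from the claim that the multilinear extension of $\Phi$ from the Boolean cube vanishes at this point. The claim is always true if the formula is unsatisfiable, and otherwise is true with probability $O(n/|\mathbb F|)$. Verify it in the same way, using the third operation once per variable. This takes $O(n)$ coins.

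*Removing the stored coins.* Apart from its old coins, the verifier stores $O(1)$ field elements. It consults old coins on a fixed schedule, $O(n^2)$ times in case (a) and $O(n)$ times in case (b).

Replace the $s$th consultation, of the coin $r_{i(s)}$, as follows. Receive a value $a_s$, use it in place of $r_{i(s)}$, draw a fresh coin $r'_s$, and add $r'_sa_s$ to an accumulator. If all received values are right, the accumulator ends at

$$Q(x)=\sum_sr'_sr_{i(s)},$$

which is a quadratic form in the bits of $x$ with coefficients in $\mathbb F$.

After any wrong value, the accumulated error is zero with conditional probability $1/|\mathbb F|$. Right values leave the error unchanged. So the probability that some value is wrong and the accumulator nevertheless ends at $Q(x)$ is $O(n^2/|\mathbb F|)$.

Finally, draw one more coin $\tau$, and output the trace from $\mathbb F$ to $\mathbb K$ of $\tau$ times the accumulator. A nonzero error is sent to zero with probability $1/|\mathbb K|$. This defines $\mathcal P$ and proves properties 1 and 2, provided that the sum of $G_x$ over $H^{2m}$ equals $\operatorname{Tr}(\tau Q(x))$. In case (b) we have $B=O(n\log n)$.

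*The polynomials.* In case (a), let $m=\lceil\log B/\log h\rceil$ and $d=1$. In case (b), let $m=1$ and $d=\lceil B/h\rceil$. Pad $x$ with zeros and arrange it into vectors $x(z)\in\{0,1\}^d$, for $z\in H^m$. Since the trace is $\mathbb K$-linear, there are $d\times d$ matrices $A_\tau(z',z'')$ over $\mathbb K$ with

$$\operatorname{Tr}(\tau Q(x))=\sum_{z',z''\in H^m}x(z')^\top A_\tau(z',z'')\,x(z'').$$

Extend $x$ and $A_\tau$ entrywise to polynomials $\hat x$ and $\hat A_\tau$ of degree less than $h$ in each variable, and set

$$G_x(z',z'')=\hat x(z')^\top\hat A_\tau(z',z'')\,\hat x(z'').$$

This polynomial has the required degrees and the required sum.

The vectors $\hat x(z')$ and $\hat x(z'')$ are linear in $x$, so they can be accumulated in one pass. Together with $\tau$ and the point itself, they determine $G_x(z',z'')$. This proves property 3.

The pass and Algorithm 2 use $O((m+h+d)\log|\mathbb K|+\log n)$ bits. This is $O(\log n)$ in case (a) and $o(n)$ in case (b). The bounds on $|Z|=|\mathbb K|^{2m}$ follow from the choices of $h$ and $m$. Lastly, $m=O(h^2)$ gives $mh/|\mathbb K|=o(1)$. □

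### B.2. Proof of Lemma 7

We prove three statements that hold both for the construction of Section 6 and for its variant in Theorem 3. In the variant, reading periods and strings refer to the bandit's own team.

Call $\xi$ *typical* if two conditions hold. First, each block of $n$ periods used for a message bit or a test has $\lambda n\pm n^{2/3}$ available periods. Second, the $Y$ reading periods (of each team) include $\lambda Y\pm Y^{2/3}$ available ones. Since $T\le\exp((\log n)^{O(1)})$, Hoeffding's inequality shows that $\xi$ is typical with probability $1-o(1)$.

The *true string* $x$ of an epoch is obtained by applying the reading rule to the availability indicators. Its bits are independent, each is independent of everything before its reading periods, and each is within $\mathrm e^{-\Omega(n)}$ of fair. A bandit is *faithful* in an epoch if it is active in all its available reading periods of that epoch. By (2), a faithful bandit reads the true string almost surely.

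*If $\Psi$ is true.* Keep the bandit faithful, send it the messages provided by Lemmas 6 and 3, and activate it in all available periods of any test that calls it. If a message block has no available period, stay passive from then on. Until that happens, $y_i=G_x(z_i)$ for every $i$, and $(U,\mathbf z)$ is uniform given $\xi$. Hence:

> **(B1)** Given $\xi$, the team, and $\mathbf z$, the bandit answers to each fixed $\mathbf s$ with probability $2^{-\kappa}$. If $\xi$ is typical, it never fails.

In the construction of Section 6, each test therefore calls the bandit with conditional probability $2^{-\kappa}|Z|^{-\kappa}$. Thus (2) holds, and $V^D\ge1-o(1)$.

*If $\Psi$ is false.* Fix a relaxed policy, and let $\mathcal S$ be the event that the bandit never fails. If $\mathcal S$ occurs and $\xi$ is typical, rule (R) shows that the bandit misses at most $2Y^{2/3}=2Y_0^{8/3}$ available reading periods. There are $Y_0^3$ epochs. By averaging, there is a fixed epoch for which

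$$\mathbb P(\mathcal S,\ \text{not faithful in this epoch})=o(1).$$

In this epoch, imagine running $\mathcal P$ on the true string with the messages that the bandit actually receives. These messages are nonanticipating, so by Lemma 6 the imagined run succeeds with probability $o(1)$. For a faithful bandit, it coincides with the actual run.

Thus, except with probability $o(1)$, the event $\mathcal S$ implies that the output of $\mathcal P$ differs from $\sum_{z\in H^{2m}}G_x(z)$ and that $y_i=G_x(z_i)$ for all $i\in U$. By Lemma 3, outside a further event of probability at most $4\kappa mh/|\mathbb K|=o(1)$, it also implies that $y_i\ne G_x(z_i)$ for all $i\notin U$. We conclude:

> **(B2)** There is an epoch in which, except with probability $o(1)$, the event $\mathcal S$ implies that the bandit answers to $(G_x(z_i))_{i\le\kappa}$, where $x$ is the true string.

Next, let $\xi$ be typical and consider a test with nominal fraction $\beta$. By (2), the expected number of its periods in which the bandit is active is at most $\beta(\lambda n+n^{2/3})$. Passing requires at least $\lambda n-n^{2/3}$ such periods. Markov's inequality gives:

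> **(B3)** Given a typical $\xi$, the bandit is called by this test and passes it with probability at most $(1+o(1))\beta$.

Apply (B3) to the $|Z|^\kappa$ tests indexed by $(\mathbf z,(G_x(z_i))_{i\le\kappa})$, which are determined by $\xi$. Together with (B2), this gives $\mathbb P(\mathcal S)\le2^{-\kappa}/\ell+o(1)$. □
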